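# Convergence of Continuous-Time ADMM under Constant Communication Delays and Non-Strict Convexity: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of the theorem of Yamashita, Li, and Hatanaka that continuous-time ADMM with the scattering transformation converges to a primal-dual optimal point under arbitrary constant delays. The cost and inequality constraint functions are assumed to be convex and continuously differentiable, with a full-row-rank equality constraint, Slater's condition, and an attained minimum. We first supplement the known energy balance with a convexity inequality that contains a free test point. We then show that a cluster point of the state is optimal, because the derivative of a bounded signal cannot settle at a nonzero constant. The energy centered at that point must therefore tend to zero. No invariance principle is invoked. The proof also shows that the stable zeros assumed in the original theorem are unnecessary.

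**Key Words:** convex optimization, alternating direction method of multipliers, communication delays, passivity.

## 1. Introduction

Continuous-time optimization algorithms can often be decomposed into passive subsystems. This makes it possible to protect them against communication delays by the scattering transformation of teleoperation [1], as was done in [2] for a consensus-based algorithm and in [3] for a continuous-time alternating direction method of multipliers (ADMM). Both works use strict convexity when delays are present.

Yamashita, Li, and Hatanaka [4, Theorem 2] removed strict convexity for ADMM. They smoothed the dual dynamics and, following [5], inserted stable zeros into the primal dynamics. Their proof combines five passivity lemmas, bounds the transmitted signals through a difference equation, and applies an invariance principle for delay systems. The zeros then serve to identify the invariant set. The companion paper [6] treats a consensus architecture, also by zeros and invariance. We know of no other proof of the theorem in [4].

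Without delays, augmented Lagrangian flows are known to converge under mere convexity [7],[8]. It is also known that the limiting motions of saddle flows obey linear equations [9],[10]. From this line of work we borrow the idea that the slack in the convexity inequality controls the gradient and should be kept.

In this paper, we keep that slack in a single inequality with a free test point. Three choices of the test point give, in turn, decrease of the energy, stationarity, and decay of the feedthrough term. Compactness is needed only to extract a convergent sequence in a finite-dimensional space. We therefore need no theory of functional differential equations, no prior uniform bound on the transmitted signals, and no case analysis on the zeros. The resulting theorem contains [4, Theorem 2] and drops its hypothesis on the zeros.

The remaining ingredients have well-known origins. The energy function is that of [4], and we recompute its derivative. Examining time shifts of a trajectory with integrable outputs is the idea behind integral invariance principles [11], and recentering at a cluster point is Opial's argument [12]. Summation over integer combinations of delays is familiar from linear difference equations [13],[14]. No result of these papers is assumed below.

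## 2. Problem Formulation

### 2.1 Preliminaries

Norms are Euclidean, and $\mathcal L_1,\mathcal L_2$ are the Lebesgue spaces on $[0,\infty)$. For a signal $\phi\in\mathbb R^n$ and a vector $\tau\in\mathbb R^n_{\ge0}$, the symbol $\phi(t-\tau)$ stands for the vector with entries $\phi_i(t-\tau_i)$. The notation $o(1)$ refers to $t\to\infty$.

**Definition 1** Fix a sequence $t_j\to\infty$. A signal $\phi$ *settles* at a constant $c$, written $\phi\rightsquigarrow c$, if
$$
\lim_{j\to\infty}\int_{-T}^{T}\|\phi(t_j+t)-c\|\,dt=0\qquad\forall T>0 .
$$

The constant $c$ is unique, depends linearly on $\phi$, and belongs to any closed set containing the values of $\phi$. Signals in $\mathcal L_1$ or $\mathcal L_2$ settle at $0$. Since $T$ is arbitrary, *constant time shifts of the components do not affect settling*.

**Lemma 1** Let $\phi$ be bounded and locally absolutely continuous, with $\phi(t_j)\to\phi^\circ$ and $\dot\phi\rightsquigarrow c$. Then $c=0$, and $\phi(t_j+\cdot)\to\phi^\circ$ uniformly on bounded intervals. In particular, $\phi\rightsquigarrow\phi^\circ$.

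**Proof.** Integration gives $\phi(t_j+t)\to\phi^\circ+ct$ uniformly on bounded intervals. Boundedness of $\phi$ forces $c=0$. $\square$

The next lemma is needed only when the primal dynamics has a feedthrough term.

**Lemma 2** Let $\phi:[0,\infty)\to\mathbb R^n$ be locally bounded, $\tau\in\mathbb R^n_{\ge0}$, and $0<\theta<1$. If $\|\phi(t)\|^2\le\theta\|\phi(t-\tau)\|^2+o(1)$, then $\phi(t)\to0$.

**Proof.** See Appendix A. $\square$

### 2.2 Optimization Problem and Optimality Conditions

The problem to be solved is
$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad Ax=b, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$.

**Assumption 1** Each of $f,g_1,\dots,g_m$ is convex and continuously differentiable, and $A$ has full row rank. Some $x$ satisfies $g(x)<0$ and $Ax=b$, and the minimum in (1) is attained.

This is the assumption of [4] without its local Lipschitz condition on the gradients. Put $A^\dagger:=A^\top(AA^\top)^{-1}$, and let $P:=I_n-A^\dagger A$ be the orthogonal projector onto $\ker A$. Write $\nabla g:=[\nabla g_1\ \cdots\ \nabla g_m]$.

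ADMM imposes the equality constraint on a copy $z$ of $x$. The optimality conditions then read
$$
\nabla f(x^*)+\nabla g(x^*)\lambda^*+\mu^*=0, \tag{2a}
$$
$$
\lambda^*\ge0,\qquad g(x^*)\le0,\qquad g(x^*)^\top\lambda^*=0, \tag{2b}
$$
$$
x^*=z^*,\qquad Az^*=b,\qquad P\mu^*=0. \tag{2c}
$$
Let $\mathcal X^*$ be the set of their solutions $(x^*,\lambda^*,\mu^*,z^*)$. By the Karush–Kuhn–Tucker theorem, under Assumption 1 the minimizers of (1) are exactly the first components of points of $\mathcal X^*$ [15, §5.5.3]. In particular, $\mathcal X^*$ is nonempty. For any $\beta>0$, condition (2b) is equivalent to $\lambda^*=\max(0,\lambda^*+\beta g(x^*))$, with the maximum taken element-wise.

## 3. Continuous-Time ADMM and Its Energy Balance

We now recall the algorithm of [4], which is shared between an agent and a coordinator. The agent runs
$$
\dot\xi_{ik}=-a_{ik}\xi_{ik}+c_{ik}u_i,\qquad \hat x_i=\sum_{k=1}^{n_i}\xi_{ik},\qquad x=\hat x+Du, \tag{3}
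$$
$$
u=-\nabla f(x)-\nabla g(x)p-y_a,\qquad p=\max(0,\lambda+\beta g(x)), \tag{4}
$$
$$
\dot\lambda=\alpha_\lambda(p-\lambda), \tag{5}
$$
$$
\dot\mu=\alpha_\mu e,\qquad y_a=\mu+\rho e,\qquad e=x-v_a, \tag{6}
$$
where $1\le i\le n$ and $1\le k\le n_i$. The coordinator runs
$$
\dot z=\alpha_z(y_c-z+Pv_c),\qquad y_c=Pz+A^\dagger b. \tag{7}
$$
The constants $c_{ik},\alpha_\lambda,\alpha_\mu,\alpha_z,\beta,\rho$ are positive, $a_{i1}=0$, $a_{ik}>0$ for $k\ge2$, and $D=\mathrm{diag}(d_1,\dots,d_n)$ with $d_i\ge0$. Since $p-\lambda=\max(-\lambda,\beta g(x))$, these are equations (7)–(11) of [4].

System (3) realizes the transfer functions $M_i(s)=\sum_k c_{ik}/(s+a_{ik})+d_i$. We allow any $n_i\ge1$ and $d_i\ge0$, including the plain integrator $M_i(s)=c_{i1}/s$.

Under the scattering transformation, the two parties transmit $s_a:=v_a+y_a$ and $s_c:=y_c-v_c$. The customary factor $1/\sqrt2$ cancels and is omitted. With constant delay vectors $\tau_{ac},\tau_{ca}\in\mathbb R^n_{\ge0}$, the channel is
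$$
y_c(t)+v_c(t)=s_a(t-\tau_{ac}),\qquad v_a(t)-y_a(t)=s_c(t-\tau_{ca}). \tag{8}
$$

By a *solution* we mean locally bounded measurable signals on $[0,\infty)$ with locally absolutely continuous state $(\xi,\lambda,\mu,z)$. The differential equations hold almost everywhere and the algebraic ones everywhere. The initial state is arbitrary, and $s_a,s_c$ are arbitrary bounded measurable functions for $t<0$. Under the Lipschitz condition of [4], all such initial data generate a unique solution (Appendix B).

Fix any $(x^*,\lambda^*,\mu^*,z^*)\in\mathcal X^*$. A tilde denotes the deviation of a signal from its reference value:

| Signal | $x,z,v_a,y_c$ | $\lambda,p$ | $\mu,y_a,v_c$ | $s_a$ | $s_c$ | $\xi_{i1}$ | $\xi_{ik}\ (k\ge2)$ |
|---|---|---|---|---|---|---|---|
| Reference | $x^*$ | $\lambda^*$ | $\mu^*$ | $x^*+\mu^*$ | $x^*-\mu^*$ | $x_i^*$ | $0$ |

The energy centered at this point is
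$$
V:=\sum_{i,k}\frac{\tilde\xi_{ik}^2}{2c_{ik}}+\frac{\|\tilde\lambda\|^2}{2\alpha_\lambda\beta}+\frac{\|\tilde\mu\|^2}{2\alpha_\mu}+\frac{\|\tilde z\|^2}{2\alpha_z}
+\frac14\sum_i\left(\int_{t-\tau_{ac,i}}^t\tilde s_{a,i}^2+\int_{t-\tau_{ca,i}}^t\tilde s_{c,i}^2\right).
$$

**Lemma 3** Every solution satisfies $\dot V=-R-B$ almost everywhere, where
$$
\begin{aligned}
R&:=\sum_{i,k}\frac{a_{ik}}{c_{ik}}\xi_{ik}^2+u^\top Du+\frac1\beta\|p-\lambda\|^2+\rho\|e\|^2+\|z-y_c\|^2,\\
B&:=-\tilde x^\top(u+\tilde y_a)-\frac1\beta\tilde p^\top(p-\lambda).
\end{aligned}
$$

**Proof.** This is a direct differentiation; see Appendix A. $\square$

Convexity enters through the following lemma, in which $\ell(x,p):=f(x)+p^\top g(x)+x^\top\mu^*$.

**Lemma 4** Under Assumption 1, at every time and for every $w\in\mathbb R^n$,
$$
B+w^\top(u+\tilde y_a)+\ell(x^*+w,p)-\ell(x^*,p)\ge0. \tag{9}
$$

**Proof.** Since $p\ge0$, the function $\ell(\cdot,p)$ is convex. By (4), its gradient at $x$ is $-(u+\tilde y_a)$, so
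$$
\ell(x^*+w,p)\ge\ell(x,p)+(\tilde x-w)^\top(u+\tilde y_a).
$$
Conditions (2a) and (2b) give $\ell(x,\lambda^*)\ge\ell(x^*,\lambda^*)\ge\ell(x^*,p)$. For each $l$, either $\beta g_l(x)=p_l-\lambda_l$, or else $\beta g_l(x)<p_l-\lambda_l$ and $\tilde p_l=-\lambda_l^*\le0$. Hence
$$
\ell(x,p)=\ell(x,\lambda^*)+\tilde p^\top g(x)\ge\ell(x^*,p)+\frac1\beta\tilde p^\top(p-\lambda).
$$
The two displays add up to (9). $\square$

Taking $w=0$ gives $B\ge0$. Thus $V$ is nonincreasing, whichever point of $\mathcal X^*$ is its center, and the state is bounded. Integrating $\dot V=-R-B$ also yields
$$
B\in\mathcal L_1,\qquad a_{ik}\xi_{ik},\ \ Du,\ \ p-\lambda,\ \ e,\ \ z-y_c\in\mathcal L_2. \tag{10}
$$

## 4. Convergence under Delays

The following result contains [4, Theorem 2]. With zero delays, it also gives [4, Theorem 1].

**Theorem 1** Let Assumption 1 hold, and let $\tau_{ac},\tau_{ca}\in\mathbb R^n_{\ge0}$ be constant. Along every solution of (3)–(8), $(x,\lambda,\mu,z)$ converges to a point of $\mathcal X^*$ as $t\to\infty$, whether or not the $M_i(s)$ have zeros.

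**Proof.** *Step 1: A cluster point of the state is optimal.* Choose $t_j\to\infty$ along which the bounded state converges, say to $(\xi^\circ,\lambda^\circ,\mu^\circ,z^\circ)$. By (10), $\dot\lambda$ and $\dot\mu$ belong to $\mathcal L_2$. Lemma 1 and (10) therefore give
$$
\lambda,\ p\rightsquigarrow\lambda^\circ,\qquad \mu,\ y_a\rightsquigarrow\mu^\circ .
$$

Put $\Delta:=u+\tilde y_a+\nabla_x\ell(x^*,p)$ and let $\varepsilon>0$. Since $f$ and $g$ are differentiable at $x^*$, there is $\delta>0$ such that, for all $p$ and all $\|w\|\le\delta$,
$$
\ell(x^*+w,p)-\ell(x^*,p)\le w^\top\nabla_x\ell(x^*,p)+\varepsilon\delta(1+\|p\|).
$$
Insert this into (9) and minimize over $\|w\|\le\delta$ to obtain
$$
\|\Delta\|\le B/\delta+\varepsilon(1+\|p\|).
$$
Since $B\rightsquigarrow0$, $p\rightsquigarrow\lambda^\circ$, and $\varepsilon$ is arbitrary, we have $\Delta\rightsquigarrow0$. As $\nabla_x\ell(x^*,p)$ is affine in $p$, it follows that $u$ settles at some constant $u^\circ$.

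By (3) and (10), $\dot\xi_{ik}\rightsquigarrow c_{ik}u_i^\circ$, so Lemma 1 gives $u^\circ=0$ and $\xi\rightsquigarrow\xi^\circ$. Then (10) shows that $\xi^\circ_{ik}=0$ for $k\ge2$ and that $x,v_a\rightsquigarrow x^\circ$, where $x^\circ_i:=\xi^\circ_{i1}$. Equations (4) define a closed set of points $(x,\lambda,p,u,y_a)$, so they hold at $(x^\circ,\lambda^\circ,\lambda^\circ,0,\mu^\circ)$. These are conditions (2a) and (2b).

Time shifts do not affect settling, so (8) gives $y_c\pm v_c\rightsquigarrow x^\circ\pm\mu^\circ$. Hence $y_c,z\rightsquigarrow x^\circ$ and $\dot z\rightsquigarrow\alpha_zP\mu^\circ$. Lemma 1 yields $P\mu^\circ=0$ and $z^\circ=x^\circ$, while $Ay_c\equiv b$ yields $Ax^\circ=b$. Thus $(x^\circ,\lambda^\circ,\mu^\circ,z^\circ)\in\mathcal X^*$.

*Step 2: The state converges.* From now on, take this point as $(x^*,\lambda^*,\mu^*,z^*)$. The first four terms of $V(t_j)$ tend to zero by the choice of $t_j$. The last term does too. Indeed, the signals $s_a(t)$ and $s_c(t-\tau_{ca})$ equal $v_a\pm y_a$, which differ from $\hat x\pm\mu$ by $\mathcal L_2$ signals, and $(\hat x\pm\mu)(t_j+\cdot)\to x^*\pm\mu^*$ uniformly on bounded intervals by Lemma 1.

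Since $V$ is nonincreasing, $V(t)\to0$. Hence $(\hat x,\lambda,\mu,z)\to(x^*,\lambda^*,\mu^*,z^*)$. If $D=0$, then $x=\hat x$ and the proof ends here.

*Step 3: The feedthrough term $Du$ tends to zero.* Take $w=\hat x-x^*=\tilde x-Du$ in (9). Since $w\to0$ and $\tilde\lambda\to0$,
$$
(Du)^\top(u+\tilde y_a)\le-\frac1\beta\|\tilde p\|^2+o(1)(1+\|\tilde p\|)\le o(1).
$$
Moreover, (3) and (6) give
$$
\tilde v_a=Du-\tilde y_a/\rho+o(1). \tag{11}
$$
Put $N:=u^\top Du+\|\tilde y_a\|^2/\rho$. These two relations imply, for some constant $C>2$,
$$
\tilde v_a^\top\tilde y_a\le-N+o(1)(1+\|\tilde y_a\|)\le-\frac N2+o(1),\qquad
\|\tilde v_a-\tilde y_a\|^2\le CN+o(1).
$$
Therefore
$$
\|\tilde s_a\|^2=\|\tilde v_a-\tilde y_a\|^2+4\tilde v_a^\top\tilde y_a\le\Big(1-\frac2C\Big)\|\tilde v_a-\tilde y_a\|^2+o(1).
$$
With $\tau:=\tau_{ac}+\tau_{ca}$, equations (8) and $\tilde y_c=P\tilde z\to0$ give, for large $t$,
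$$
\tilde v_a(t)-\tilde y_a(t)=2\tilde y_c(t-\tau_{ca})-\tilde s_a(t-\tau)=-\tilde s_a(t-\tau)+o(1). \tag{12}
$$
Thus Lemma 2 applies to $\tilde s_a$ with any $\theta\in(1-2/C,1)$, and $\tilde v_a+\tilde y_a\to0$. By (12), $\tilde v_a-\tilde y_a\to0$ as well. Now (11) gives $Du\to0$, that is, $x\to x^*$. $\square$

**Remark 1** In [4], the zeros are used to deduce $u\equiv0$ on the invariant set. Step 1 obtains $u\rightsquigarrow0$ from the slack $B$, which is discarded there. Step 3 handles the algebraic loop through $x=\hat x+Du$. In [4], boundedness of $x$ is read off from this equation, which is immediate only for $D=0$. The proof above covers any combination of zero and positive $d_i$.

## 5. Application: Matching Problem

The environmental-monitoring example of [4] minimizes a linear cost over the $5\times5$ doubly stochastic matrices, with one redundant equality removed. The feasible set is compact, and the matrix with all entries $1/5$ is strictly feasible, so Assumption 1 holds. By Theorem 1, the dynamics (3)–(8) solves this linear program under any constant delays, even with $M_i(s)=1/s$. This does not conflict with the oscillations reported in case (C3) of [4], which runs the earlier algorithm of [3] with different dual dynamics. Our proof uses the dissipation $\|p-\lambda\|^2/\beta$ supplied by (4) and (5).

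## 6. Conclusion

We proved convergence of the continuous-time ADMM of [4] under Assumption 1 and constant delays. The proof uses an energy identity, one convexity inequality, and a one-line fact about bounded signals, together with a geometric series when feedthrough is present. It requires neither an invariance principle nor stable zeros.

## Appendix A Proof of Lemmas

*Lemma 2.* Extend $\phi$ by zero to $t<0$ and put $\epsilon(t):=\max(0,\|\phi(t)\|^2-\theta\|\phi(t-\tau)\|^2)$. This function is bounded and tends to zero. For $k\in\mathbb Z^n_{\ge0}$, write $|k|:=\sum_ik_i$. Then
$$
\sum_k\theta^{|k|}\epsilon(t-k^\top\tau)\ \ge\ \sum_i\sum_k\Big[\theta^{|k|}\phi_i(t-k^\top\tau)^2-\theta^{|k|+1}\phi_i(t-k^\top\tau-\tau_i)^2\Big]\ \ge\ \|\phi(t)\|^2 .
$$
The series converge absolutely, since $\sum_k\theta^{|k|}=(1-\theta)^{-n}$ and $\phi$ is bounded on $(-\infty,t]$. The last inequality holds because the $i$-th inner sum telescopes in $k_i$, leaving nonnegative terms that include $\phi_i(t)^2$. The left side tends to zero by dominated convergence. $\square$

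*Lemma 3.* By (2c) and (7), $\tilde y_c=P\tilde z$, $z-y_c=(I_n-P)\tilde z$, and $Pv_c=P\tilde v_c$. Using (3) and (5)–(8), the derivatives of the five terms of $V$ are, in order,
$$
\begin{aligned}
\sum_{i,k}\tilde\xi_{ik}\Big(u_i-\frac{a_{ik}}{c_{ik}}\xi_{ik}\Big)&=\tilde x^\top u-u^\top Du-\sum_{i,k}\frac{a_{ik}}{c_{ik}}\xi_{ik}^2,\\
\frac1\beta\tilde\lambda^\top(p-\lambda)&=\frac1\beta\tilde p^\top(p-\lambda)-\frac1\beta\|p-\lambda\|^2,\\
\tilde\mu^\top e&=\tilde y_a^\top(\tilde x-\tilde v_a)-\rho\|e\|^2,\\
\tilde z^\top(y_c-z+Pv_c)&=\tilde y_c^\top\tilde v_c-\|z-y_c\|^2,\\
\frac14\Big(\|\tilde v_a+\tilde y_a\|^2-\|\tilde y_c+\tilde v_c\|^2+\|\tilde y_c-\tilde v_c\|^2-\|\tilde v_a-\tilde y_a\|^2\Big)&=\tilde y_a^\top\tilde v_a-\tilde y_c^\top\tilde v_c .
\end{aligned}
$$
Their sum is $-R-B$. $\square$

## Appendix B Existence of Solutions

Existence is taken for granted in [4] and is separate from the convergence proof. We verify it under the condition of [4] that $\nabla f$ and $\nabla g$ are locally Lipschitz.

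Proceed in time steps of a fixed length shorter than every positive delay. If both delays of component $i$ vanish, (8) gives $v_{a,i}=y_{c,i}$ and $v_{c,i}=y_{a,i}$. Otherwise, it expresses $v_{a,i}-y_{a,i}$ as a known bounded signal plus an affine function of $z$. In either case, (6) gives $y_a=Kx+h$, where $K$ is a constant positive diagonal matrix and $h$ is affine in $(\mu,z)$ up to a known bounded signal. Hence $u=-\nabla\Phi(x)$ for the convex function
$$
\Phi(x):=f(x)+\frac1{2\beta}\|\max(0,\lambda+\beta g(x))\|^2+\frac12x^\top Kx+h^\top x .
$$
The equation $x=\hat x+Du$ holds exactly when $x=\hat x+D^{1/2}\eta$, where $\eta$ minimizes $\frac12\|\eta\|^2+\Phi(\hat x+D^{1/2}\eta)$. By strong convexity and the Lipschitz condition, this minimizer is unique and locally Lipschitz in $(\hat x,\lambda,h)$.

On each step, the state therefore obeys an ordinary differential equation that is measurable in time and locally Lipschitz in the state. It has a unique local solution. Lemmas 3 and 4 give $\dot V\le0$ as long as that solution exists, which excludes finite escape.
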